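# Minimax Semi-Nonparametric Estimation of Distribution Divergence on Arbitrary Sample Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how accurately the total variation distance and the $\chi^2$-divergence can be estimated when the density ratio is a smooth function of an unknown feature map. The sample space is arbitrary, and the distributions need not have densities. Suppose the ratio is bounded above and below, has smoothness $\beta<d/2$ on a latent set of dimension $d$, and the map belongs to a class of log-size $q$. The minimax rate for the $\chi^2$, Kullback–Leibler and other smooth $f$-divergences is then
$$n^{-1/2}+\frac qn+\Big(\frac q{n^2}\Big)^{\frac{2\beta}{4\beta+d}}+n^{-2\beta/d}.$$
For total variation it is $\sqrt{q/n}+n^{-\beta/(2\beta+d)}$. When $\beta>d/4$ the first rate is exact up to constants, and it is parametric precisely when $q=O(n^{1-d/(4\beta)})$. One adaptive kernel procedure attains all these rates. Its guarantee is an oracle inequality for any finite family of bounded kernels.

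## 1 Introduction

Estimating a divergence from samples is a basic step in comparing distributions. The sharpest available theory concerns smooth densities on Euclidean space. On a general sample space there is no preferred reference measure, and the natural object is the density ratio.

Wang, Tay and Chen [1] proposed a semi-nonparametric approach for such spaces. They learn a map into Euclidean space, compose it with a kernel, and use that kernel for both the total variation (TV) distance and the $\chi^2$-divergence. Their error bounds concern kernel surrogates of these divergences.

**Motivation.** Three questions about the divergences themselves remain. How smooth must the ratio be for the parametric rate to be attainable? What does it cost to learn the map? Can one learned representation serve all divergences?

Fitting a witness function and evaluating it on fresh data does not give the best answer. The variational objective $2\mathbb E_P w-\mathbb E_Qw^2-1$ falls short of $\chi^2(P,Q)$ by exactly $\|w-dP/dQ\|^2_{L^2(Q)}$. Its worst-case bias is therefore at least the function estimation rate $n^{-2\beta/(2\beta+d)}$, which exceeds $n^{-1/2}$ whenever $\beta<d/2$.

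**Our approach.** We treat the sample label as a noisy observation of a transform of the ratio. A corrected kernel ridge statistic measures how well a kernel approximates this function, much more precisely than the function can be learned. We use the statistic to select kernels, and we use the same correction to remove the second-order bias of a plug-in estimate. The main steps are conditional on the sample locations, so their distribution is unrestricted.

**Related works.** Under assumptions on the ratio, Nguyen, Wainwright and Jordan [2] obtained the parametric rate for Kullback–Leibler (KL) divergence when $\beta>d/2$. The recent estimator of Holzmann and Meister [3] has the same threshold. Neural estimators are analysed in [4], and kernel estimators with the ratio inside the RKHS in [5]. The threshold $d/4$ is classical when the densities themselves are smooth [6, 7].

The closest results concern functionals such as the expected conditional covariance [8–10]. They reach the threshold $d/4$ without smoothness of the design density, and the exponent $2\beta/d$ appears in their upper bounds. They use known Euclidean covariates and conditions on the design, such as a density bounded above and below.

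Several of our tools are borrowed. Second-order correction of a pilot estimate follows [6, 8]. Our penalty has the form used by Laurent and Massart [11] for Gaussian quadratic functionals. The variance correction is a ridge version of an estimator of Hartley, Rao and Kiefer [12]; see also [13]. The pilot is a variant of Lepski's method [14]. The lower bounds use Ingster's mixtures [15] and moment matching [16–18], which was applied to discrete divergences in [19].

**Contributions.**

- We prove an oracle inequality for TV and all smooth $f$-divergences with a learned kernel (Theorem 1). It needs no density, eigenvalue or universality condition.
- We show that the parametric rate needs only an approximation exponent above $1/2$, where membership in the RKHS corresponds to exponent $1$ (Theorem 2).
- We prove matching lower bounds, including a term in which the map and the smooth link interact (Theorem 3).

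Section 2 defines the model and Section 3 introduces the corrected statistic. Section 4 gives the estimators and their analysis, and Section 5 gives the lower bounds. Proofs are in the appendices.

**Notations.** We write $\circ$ for composition, $\odot$ for the entrywise product and $\mathbf I$ for the identity matrix. The Euclidean, Frobenius and operator norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. The image of $P$ under $g$ is $g_\#P$. Constants in $\lesssim$ and $\asymp$ never depend on $n$, $q$ or the sample space.

## 2 Preliminaries

### 2.1 Divergences and Labels

Let $P,Q$ be probability measures on a measurable space $\Omega$. Put $M=(P+Q)/2$ and $\eta=dP/dM-1$, so that $dP/dQ=(1+\eta)/(1-\eta)$.

**Assumption 1.** $|\eta|\le\rho$ for a known $\rho<1$.

For convex $f$ with $f(1)=0$,
$$D_f(P,Q)=\int f\Big(\frac{dP}{dQ}\Big)dQ=\int\phi(\eta)\,dM,\qquad \phi(u)=(1-u)f\Big(\frac{1+u}{1-u}\Big).$$
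TV corresponds to $\phi(u)=|u|$, and $\chi^2$ to $\phi(u)=4u^2/(1-u)$. We call $D_f$ *smooth* if $f\in C^3(0,\infty)$. This includes $\chi^2$, KL, squared Hellinger and Jensen–Shannon. We write $\|\phi\|_*=\max_{0\le i\le3}\sup_{|u|\le\rho}|\phi^{(i)}(u)|$.

We observe $n\ge400$ independent points from each distribution. Draw fair signs $S_1,\dots,S_n$. Let $X_i$ be the $i$-th point from $P$ if $S_i=1$, and the $i$-th point from $Q$ otherwise. The pairs $(X_i,S_i)$ are i.i.d., with $X_i\sim M$ and $\mathbb E[S_i\mid X_i]=\eta(X_i)$. In matrix expressions, $\eta$ denotes the vector with entries $\eta_i=\eta(X_i)$.

### 2.2 Composition Kernels

Let $\mathfrak J$ be a finite family of measurable positive semidefinite kernels
$$k_\theta(x,x')=\kappa_\theta(g_\theta(x),g_\theta(x')),\qquad k_\theta(x,x)\le1.$$
The maps $g_\theta$ are arbitrary, and the identity is allowed. With $\mathcal K_\theta$ the reproducing kernel Hilbert space (RKHS) of $k_\theta$, define
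$$\mathcal A(\lambda)=\min_\theta\inf_{\gamma\in\mathcal K_\theta}\Big\{\|\eta-\gamma\|_{L^2(M)}^2+\lambda\|\gamma\|_{\mathcal K_\theta}^2\Big\}.$$
If $\eta$ lies in one of the RKHSs, then $\mathcal A(\lambda)=O(\lambda)$. A bound $O(\lambda^a)$ with $a<1$ allows rougher functions.

The following model gives the main example.

**Definition 1.** Fix $p,d,A,\beta,L$ and $\rho$. Let $\mathcal G$ be a class of measurable maps $\Omega\to[0,1]^p$ such that:

1. For each $g\in\mathcal G$ and $j\ge0$, the set $g(\Omega)$ meets at most $A2^{jd}$ cubes of the dyadic partition of side $2^{-j}$.
2. A subset $\mathcal G_0$ of size at most $e^q$ approximates every member of $\mathcal G$ uniformly to within $n^{-1/\min(\beta,1)}$.

The model $\mathcal M(\mathcal G)$ consists of all pairs $(P,Q)$ with $\eta=\psi\circ g$, where $g\in\mathcal G$, $|\psi|\le\rho$ and $\psi$ is $(\beta,L)$-Hölder.

The last condition means that the partial derivatives of $\psi$ up to order $\ell=\lceil\beta\rceil-1$ are bounded by $L$, and those of order $\ell$ are $(\beta-\ell)$-Hölder with constant $L$.

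The first condition is automatic for $d=p$ and $A=1$. It holds with the intrinsic dimension for uniformly Lipschitz maps of a compact manifold. A class that is Lipschitz in $w$ bounded parameters has $q=O(w\log(nw))$.

**Proposition 1.** Let $\beta\ne d/2$ and $a=\min(2\beta/d,1)$. There is a family $\mathfrak J$ of $O(e^q\log n)$ composition kernels such that $\mathcal A(\lambda)\lesssim L^2\lambda^a$ for all $\lambda\in[1/n,1]$ and all pairs in $\mathcal M(\mathcal G)$.

See Appendix A for the proof.

## 3 Divergence under RKHS

Let $K$ be the Gram matrix of a kernel from $\mathfrak J$ on at most $n$ points $x_i$, and let $\lambda\ge9/n$. Define
$$H=K(K+n\lambda\mathbf I)^{-1},\qquad R=\mathbf I-H,\qquad h=(H_{ii})_i,\qquad \Gamma=R\odot R.$$
The standard ridge identity gives
$$\|Ru\|^2\le u^\top Ru=\min_{\gamma}\Big\{\sum_i(u_i-\gamma(x_i))^2+n\lambda\|\gamma\|_{\mathcal K}^2\Big\}.\tag{1}$$
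This minimum cannot increase when points are removed or $\lambda$ is decreased. Since $0\preceq H^2\preceq H\preceq K/(n\lambda)$, we also have
$$\sum_jH_{ij}^2\le h_i\le\frac1{n\lambda},\qquad\|H\|_F^2\le\frac1\lambda.\tag{2}$$

For a response vector $y$, define
$$v(y)=\Gamma^{-1}(Ry\odot Ry),\qquad W(y)=y^\top Ry+h^\top v(y).\tag{3}$$
The vector $v(y)$ estimates the squared noise at each point. The next lemma shows that it gives each squared noise term exactly the right weight.

**Lemma 1.** The matrix $\Gamma$ is invertible, and $\Gamma^{-1}$ has norm at most $3/2$ on $\ell_1$, $\ell_2$ and $\ell_\infty$. For every vector $w$,
$$w^\top v(y)=y^\top C^wy,\qquad C^w=R\,\mathrm{diag}(\Gamma^{-1}w)\,R,$$
and the diagonal of $C^w$ is $w$.

Note that $W(y)=\|y\|^2-y^\top Hy+h^\top v(y)$. Up to scaling, $y^\top Hy$ is the regularized $\chi^2$ statistic of [1] with a pooled covariance operator. Minimizing $W$ thus maximizes that statistic after a bias correction.

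**Lemma 2.** For every $y$, $W(y)\le\frac76y^\top Ry$. Moreover, let $u$ be fixed, let $t\ge1$, and let $\xi$ have independent centred entries bounded by $3$. With probability at least $1-4e^{-t}$,
$$\tfrac12u^\top Ru-\mathrm{pen}\le W(u+\xi)-\|\xi\|^2\le\tfrac32u^\top Ru+\mathrm{pen},$$
where $\mathrm{pen}=c_0(\sqrt{t/\lambda}+t)$ and $c_0\ge1$ is an absolute constant.

Both lemmas are proved in Appendix B. The term $\|\xi\|^2$ is the same for all kernels. They can therefore be compared to precision $\sqrt{t/\lambda}+t$, although the variance of a ridge fit can be of order $1/\lambda$.

## 4 Empirical Estimation

Put
$$t=\log|\mathfrak J|+3\log n,\qquad\lambda_j=2^{-j},\qquad\tau_j=8\sqrt{\frac{\log n}{n\lambda_j}},\qquad\mathrm{pen}_j=c_0\big(\sqrt{t/\lambda_j}+t\big).$$
Let $J$ be the first index with $\tau_J\ge1$. Then $\tau_J\le\sqrt2$, $\lambda_J\asymp(\log n)/n$ and $n\lambda_J\ge9$. Subscripts $(\theta,j)$ refer to the objects of Section 3 built from $k_\theta$, $\lambda_j$ and all of $X_1,\dots,X_n$.

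### 4.1 Learnable Composition Kernel

Place each index in a validation set $V$ independently with probability $1/2$. Set
$$y_i=2S_i\,\mathbf 1\{i\notin V\}.$$
Given the locations, the $y_i$ are independent with means $\eta_i$. They carry information about $\eta$ at every location while using no validation label.

For each $j\le J$, select
$$(\hat\theta_j,\hat l_j)\in\operatorname*{arg\,min}_{\theta,\ 0\le l\le j}\big\{W_{\theta,l}(y)+2\,\mathrm{pen}_l\big\}.\tag{4}$$
The learned kernel, map and regularization are $\hat k=k_{\hat\theta_J}$, $\hat g=g_{\hat\theta_J}$ and $\hat\lambda=\lambda_{\hat l_J}$.

### 4.2 Estimation of TV Distance

Let $Y^{(j)}=H_{\hat\theta_j,j}\,y$. For each $i$, start from $0$ and project successively onto the intervals
$$[Y_i^{(j)}-\tau_j,\ Y_i^{(j)}+\tau_j],\qquad j=0,1,\dots,J,$$
and finally onto $[-\rho,\rho]$. Call the result $\hat\eta_i$, and set
$$\widehat{\rm TV}=\frac1n\sum_{i=1}^n|\hat\eta_i|.$$
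The finer fits are noisier, but they repair the few locations where the coarser fits are badly wrong. This controls the cubic error of $\hat\eta$ using only an $L^2$ approximation assumption.

### 4.3 Estimation of $\chi^2$ and Other Smooth Divergences

Compute $\hat v=v((S_i)_{i\in V})$ from (3), using $\hat k$, $\hat\lambda$ and the validation points. Define
$$\widehat D_f=\frac1{|V|}\sum_{i\in V}\Big[\phi(\hat\eta_i)+\phi'(\hat\eta_i)(S_i-\hat\eta_i)+\tfrac12\phi''(\hat\eta_i)\big\{(S_i-\hat\eta_i)^2-\hat v_i\big\}\Big].\tag{5}$$
Empty averages are zero. Neither $\hat\eta$ nor $\hat v$ depends on $f$ or on an approximation exponent. Given the Gram matrices, computing them takes $O(|\mathfrak J|n^3\log n)$ arithmetic operations. Each divergence then takes $O(n)$ more.

### 4.4 Statistical Analysis

Define the nonincreasing sequence
$$\varepsilon_j=\min_{0\le l\le j}\Big\{\mathcal A(\lambda_l)+\frac{\sqrt{t/\lambda_l}+t}{n}\Big\}.$$

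**Theorem 1.** Under Assumption 1, the following hold with absolute constants.

(a) With $m_\theta=\mathbb E_M[\eta\mid g_\theta]$, we have $\mathbb E\|\eta-m_{\hat\theta_J}\|_{L^2(M)}^2\lesssim\varepsilon_J$. Consequently, replacing $(P,Q)$ by $(\hat g_\#P,\hat g_\#Q)$ loses in expectation $O(\|\phi\|_*\varepsilon_J)$ of every smooth divergence and $O(\sqrt{\varepsilon_J})$ of TV.

(b) $\mathbb E|\widehat{\rm TV}-{\rm TV}(P,Q)|\lesssim\min_{j\le J}(\tau_j+\varepsilon_j/\tau_j)$.

(c) For every smooth divergence,
$$\widehat D_f=\frac1{|V|}\sum_{i\in V}\big[\phi(\eta_i)+\phi'(\eta_i)(S_i-\eta_i)\big]+\mathrm{Rem},$$
where the summands are i.i.d. with mean $D_f(P,Q)$, and
$$\mathbb E|\mathrm{Rem}|\lesssim\|\phi\|_*\Big(\varepsilon_J+\sum_{j=0}^J\min(\tau_j^3,\tau_j\varepsilon_j)\Big).$$

See Appendix C for the proof.

Part (a) justifies sharing a learned map, in the direction opposite to that proposed in [1]. Preserving TV is not enough to preserve $\chi^2$. For example, let $M$ be uniform on four points where $\eta$ takes the values $\pm\frac14,\pm\frac34$. The map $\operatorname{sign}\eta$ preserves TV exactly, but it strictly decreases $\chi^2$ by Jensen's inequality.

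**Theorem 2.** Suppose that Assumption 1 holds, that $|\mathfrak J|\le ne^q$ with $1\le q\le n$, and that $\mathcal A(\lambda)\le L_0\lambda^a$ on $[1/n,1]$ for some $a\in(0,1]$. With constants depending only on $a$ and $L_0$,
$$\mathbb E|\widehat D_f-D_f|\lesssim\|\phi\|_*\Big\{r_n(a)+\frac qn+\Big(\frac q{n^2}\Big)^{\frac a{2a+1}}\Big\},\qquad r_n(a)=\begin{cases}n^{-1/2},&a>\frac12,\\ n^{-1/2}\log^{3/2}n,&a=\frac12,\\ (n^{-1}\log n)^a,&a<\frac12,\end{cases}$$
for every smooth divergence, and
$$\mathbb E|\widehat{\rm TV}-{\rm TV}|\lesssim\sqrt{\frac qn}+\Big(\frac{\log n}n\Big)^{\frac a{2+2a}}.$$
If $(P,Q)$ is fixed, $a>1/2$ and $q=o(n^{1-1/(2a)})$, then $\sqrt{n/2}\,(\widehat D_f-D_f)$ converges to a centred normal law with variance $\operatorname{Var}[\phi(\eta_1)+\phi'(\eta_1)(S_1-\eta_1)]$.

See Appendix D for the proof.

## 5 Minimax Lower Bounds

**Theorem 3.** Let $d=p$ be a positive integer and $A=1$. Let $\beta,L>0$ and $\rho\in(0,1)$, and let $D_f$ be smooth with $f''(1)>0$. For all large $n$ and all $q\in[1,n]$, there is a flat torus $\Omega$ and a class $\mathcal G$ of at most $e^q$ continuous maps such that
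$$\inf_T\sup_{\mathcal M(\mathcal G)}\mathbb E|T-D_f|\gtrsim n^{-1/2}+\frac qn+\Big(\frac q{n^2}\Big)^{\frac{2\beta}{4\beta+d}}+(n\log n)^{-2\beta/d},$$
$$\inf_T\sup_{\mathcal M(\mathcal G)}\mathbb E|T-{\rm TV}|\gtrsim\sqrt{\frac qn}+\frac1{\log n}\Big(\frac{\log n}n\Big)^{\frac\beta{2\beta+d}}.$$
The infima are over all estimators. The terms without $q$ are lower bounds even for the identity map on $[0,1]^d$.

See Appendix E for the proof. Combining Proposition 1 with Theorems 2 and 3 gives the following.

**Corollary 1.** For integer $d=p$, consider the minimax risk in the worst case over the classes of Definition 1. For a smooth divergence with $f''(1)>0$:

- If $\beta>d/2$, the risk has order $n^{-1/2}+q/n$.
- If $d/4<\beta<d/2$, it has order $n^{-1/2}+q/n+(q/n^2)^{2\beta/(4\beta+d)}$. It is $O(n^{-1/2})$ if and only if $q=O(n^{1-d/(4\beta)})$.
- If $\beta<d/4$, there is an additional term between $(n\log n)^{-2\beta/d}$ and $(n/\log n)^{-2\beta/d}$.

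At $\beta=d/4$ the upper and lower bounds agree within a factor $O(\log^{3/2}n)$. For TV and $\beta<d/2$, they agree within a factor $O(\log n)$.

With a known map and $\beta<d/4$, smooth densities permit the faster rate $n^{-4\beta/(4\beta+d)}$ for quadratic functionals [6]. Above $d/4$, dropping all assumptions on $M$ has no effect on the rate.

## 6 Conclusion

We have identified the minimax rates of semi-nonparametric divergence estimation in the regime where evaluating a learned witness is too slow. One fitted procedure attains them for TV and for every smooth divergence.

Three matters remain open: the logarithmic gaps, unbounded ratios, and conditions under which the search over kernels in (4) can be done efficiently.

## Appendix A: Proof of Proposition 1

For a dyadic cube $U$ of level $j$ with centre $z_U$, and a multi-index $|\alpha|\le\ell$, put
$$\pi_{U,\alpha}(z)=(2^j(z-z_U))^\alpha\,\mathbf 1_U(z).$$
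Let $N$ be the number of these multi-indices. For $0\le m\le\lceil d^{-1}\log_2n\rceil$, define
$$\kappa_m(z,z')=\frac1N\sum_{j=0}^mw_j\sum_{U\text{ of level }j}\ \sum_\alpha\pi_{U,\alpha}(z)\pi_{U,\alpha}(z'),$$
where $w_j\propto2^{j(d/2-\beta)}$ and $\sum_{j\le m}w_j=1$. Then $\kappa_m(z,z)\le1$. Let $\mathfrak J$ consist of these kernels composed with the maps in $\mathcal G_0$.

For a pair in the model, some $g\in\mathcal G_0$ satisfies $\|\eta-\psi\circ g\|_\infty\lesssim L/n$. Let $T_j$ equal, on each level-$j$ cube, the Taylor polynomial of $\psi$ of degree $\ell$ at its centre. Set $T_{-1}=0$. Then $\|\psi-T_j\|_\infty\lesssim L2^{-j\beta}$.

On each level-$j$ cube, $T_j-T_{j-1}$ is a polynomial bounded by $O(L2^{-j\beta})$. By equivalence of norms, its coefficients in the basis $\pi_{U,\alpha}$ obey the same bound. At most $A2^{jd}$ cubes meet $g(\Omega)$, so
$$\|T_m\circ g\|_{\mathcal K}^2\lesssim L^2\sum_{j\le m}\frac{2^{j(d-2\beta)}}{w_j}=L^2\Big(\sum_{j\le m}2^{j(d/2-\beta)}\Big)^2\lesssim L^22^{m(d-2\beta)_+}.$$
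Hence $\mathcal A(\lambda)\lesssim L^2(n^{-2}+2^{-2m\beta}+\lambda2^{m(d-2\beta)_+})$. Choose $m$ with $2^{md}\asymp1/\lambda$. $\square$

## Appendix B: Proofs of Lemmas 1 and 2

**Lemma 1.** By (2), the absolute sum of row $i$ of $\Gamma-\mathbf I$ is
$$1-(1-h_i)^2+\sum_{j\ne i}H_{ij}^2\le3h_i\le\tfrac13.$$
This matrix is symmetric, so its norms on $\ell_1$, $\ell_2$ and $\ell_\infty$ are all at most $1/3$. The Neumann series gives the bound on $\Gamma^{-1}$.

By symmetry, $w^\top v(y)=\sum_j(\Gamma^{-1}w)_j(Ry)_j^2=y^\top C^wy$. Finally, $C^w_{ii}=\sum_jR_{ij}^2(\Gamma^{-1}w)_j=w_i$. $\square$

**Lemma 2.** We have $W(y)=y^\top Cy$ with $C=R+C^h$, whose diagonal entries equal $1$. Since $\|\Gamma^{-1}h\|_\infty\le1/6$ and $R^2\preceq R$,
$$\tfrac56R\preceq C\preceq\tfrac76R.$$
This proves the first claim and gives $\|C-\mathbf I\|_{\rm op}\le1$. Also,
$$\|C-\mathbf I\|_F\le\|H\|_F+\|\Gamma^{-1}h\|\le\tfrac52\lambda^{-1/2}.$$
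Now expand
$$W(u+\xi)-\|\xi\|^2=u^\top Cu+2u^\top C\xi+\xi^\top(C-\mathbf I)\xi.$$
We have $\|Cu\|^2\le(7/6)^2u^\top Ru$. By Hoeffding's inequality, $|2u^\top C\xi|\le\frac13u^\top Ru+O(t)$ with probability at least $1-2e^{-t}$.

For a matrix $B$ with zero diagonal and $\xi$ as in the lemma, the Hanson–Wright inequality [20] gives
$$|\xi^\top B\xi|\lesssim\|B\|_F\sqrt t+\|B\|_{\rm op}\,t$$
with probability at least $1-2e^{-t}$. Apply it with $B=C-\mathbf I$. $\square$

## Appendix C: Proof of Theorem 1

Write $F_{\theta,j}=\eta^\top R_{\theta,j}\eta$ and $\zeta_\theta=\eta-m_\theta$.

**Step 1: a good event.** Let $\mathcal E$ be the event that the following hold for all $\theta$ and all $j\le J$:
$$\tfrac12F_{\theta,j}-\mathrm{pen}_j\le W_{\theta,j}(y)-\|y-\eta\|^2\le\tfrac32F_{\theta,j}+\mathrm{pen}_j,\tag{6}$$
$$\#\{i:|(H_{\theta,j}y)_i-\eta_i|>\tau_j\}\le8(F_{\theta,j}+64t)/\tau_j^2,\tag{7}$$
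$$n\|\zeta_\theta\|_{L^2(M)}^2\le\tfrac73F_{\theta,j}+2\,\mathrm{pen}_j+32t.\tag{8}$$
We show that each fails with probability $O(e^{-t})$. A union bound then gives $\Pr(\mathcal E^c)=O(n^{-2})$.

Inequality (6) is Lemma 2, conditionally on the locations.

For (7), condition on the locations and consider the convex set
$$\mathcal C=\{y':\|H(y'-\eta)\|_\infty\le\tau_j/2\}.$$
By (2) and Hoeffding's inequality,
$$\Pr(y\notin\mathcal C)\le2n\exp(-n\lambda_j\tau_j^2/32)=2/n.$$
We use the following form of Talagrand's inequality [21]. If $y$ has independent coordinates in $[-2,2]$, and a convex set $\mathcal C$ has probability at least $1/2$, then $\Pr(\mathrm{dist}(y,\mathcal C)>8\sqrt t)\le2e^{-t}$.

Outside that event, choose $y'\in\mathcal C$ with $\|y-y'\|^2\le64t$. Then
$$Hy-\eta=H(y'-\eta)+[H(y-y')-R\eta].$$
The first vector has entries at most $\tau_j/2$ in absolute value. The second has squared norm at most $2(64t+F_{\theta,j})$. This gives (7).

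For (8), fix $\theta$ and condition only on $(g_\theta(X_i))_i$. The Gram matrix and the values $m_\theta(X_i)$ are then fixed, while the $\zeta_\theta(X_i)$ are independent and centred. Lemma 2 with $u=(m_\theta(X_i))_i$ yields
$$\sum_i\zeta_\theta(X_i)^2\le W_{\theta,j}(\eta)+\mathrm{pen}_j\le\tfrac76F_{\theta,j}+\mathrm{pen}_j.$$
Since $0\le\zeta_\theta^2\le4$, Chernoff's bound gives $n\|\zeta_\theta\|_{L^2(M)}^2\le2\sum_i\zeta_\theta(X_i)^2+32t$ with probability at least $1-e^{-t}$. This proves (8).

All errors in the theorem are bounded by a constant, times $\|\phi\|_*$ where relevant. For (5) this follows from $\sum_{i\in V}|\hat v_i|\le\frac32|V|$, a consequence of Lemma 1. We may therefore ignore $\mathcal E^c$. We may also ignore the event $|V|<n/4$, whose probability is at most $e^{-n/8}$.

**Step 2: the selected kernels.** On $\mathcal E$, (4) and (6) give
$$\tfrac12F_{\hat\theta_j,\hat l_j}+\mathrm{pen}_{\hat l_j}\le\min_{\theta,\ l\le j}\big\{\tfrac32F_{\theta,l}+3\,\mathrm{pen}_l\big\}.$$
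By (1), $\min_\theta\mathbb EF_{\theta,l}\le n\mathcal A(\lambda_l)$. Therefore
$$\mathbb E\big[\mathbf 1_{\mathcal E}(F_{\hat\theta_j,\hat l_j}+\mathrm{pen}_{\hat l_j})\big]\lesssim n\varepsilon_j.\tag{9}$$
Together with (8), this proves the first claim of (a).

The divergence between the images under $g_\theta$ is $\int\phi(m_\theta)\,dM$. Since $\int\phi'(m_\theta)\zeta_\theta\,dM=0$, Taylor's theorem bounds the loss by $\frac12\|\phi\|_*\|\zeta_\theta\|_{L^2(M)}^2$. The loss of TV is at most $\|\zeta_\theta\|_{L^1(M)}$. This completes (a).

**Step 3: the pilot.** Let $B_j=\{i:|Y_i^{(j)}-\eta_i|>\tau_j\}$. Since $\hat l_j\le j$, (1) gives $F_{\hat\theta_j,j}\le F_{\hat\theta_j,\hat l_j}$. By (7) and (9),
$$\mathbb E|B_j|\lesssim n\min(1,\varepsilon_j/\tau_j^2).$$

Put $b_i=\eta_i-\hat\eta_i$. If $i\notin B_j$, the $j$-th interval contains $\eta_i$. Projection onto it cannot increase the error, and it leaves an error of at most $2\tau_j$. There are three cases:

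- If $i$ belongs to no $B_j$, then $|b_i|\le2\tau_0$.
- If the last such index is $j<J$, then $|b_i|\le2\tau_{j+1}\le3\tau_j$.
- If it is $J$, then $|b_i|\le2\le2\tau_J$.

Thus, for $s=1$ and $s=3$,
$$\frac1n\,\mathbb E\sum_i|b_i|^s\lesssim\tau_0^s+\sum_{j=0}^J\min(\tau_j^s,\tau_j^{s-2}\varepsilon_j).\tag{10}$$
For $s=1$, split the sum at any index $j$. The $\tau_l$ grow geometrically and the $\varepsilon_l$ do not increase, so the right side is $O(\tau_j+\varepsilon_j/\tau_j)$. The average of $|\eta_i|$ estimates TV with expected error at most $n^{-1/2}\le\tau_0$. This proves (b).

**Step 4: the second-order correction.** Condition on the locations, on $V$ and on $y$. These determine $\mathcal E$, the selected kernels and the pilot. The variables $\xi_i=S_i-\eta_i$ for $i\in V$ remain independent and centred, with variances at most $1$.

Normalize $\|\phi\|_*=1$ and put $w_i=\phi''(\hat\eta_i)/2$. Since $S_i-\hat\eta_i=b_i+\xi_i$, the summand in (5) equals
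$$\big[\phi(\hat\eta_i)+\phi'(\hat\eta_i)b_i+w_ib_i^2\big]+\big[\phi'(\hat\eta_i)+2w_ib_i\big]\xi_i+w_i(\xi_i^2-\hat v_i).$$
The first bracket is $\phi(\eta_i)+O(|b_i|^3)$. The second is $\phi'(\eta_i)+O(b_i^2)$. After summing over $V$, the two errors have conditional expected absolute value
$$O\Big(\sum_i|b_i|^3+\Big(\sum_ib_i^4\Big)^{1/2}\Big)=O\Big(1+\sum_i|b_i|^3\Big).$$

For the last term, use the validation matrices and restrict all vectors to $V$. Lemma 1 gives
$$w^\top\hat v-\sum_{i\in V}w_i\xi_i^2=\eta^\top C^w\eta+2\eta^\top C^w\xi+\xi^\top B\xi,\tag{11}$$
where $B$ is the off-diagonal part of $C^w$.

With $\Delta=\mathrm{diag}(\Gamma^{-1}w)$, we have $C^w-\Delta=-H\Delta-\Delta H+H\Delta H$. Hence $\|B\|_F\lesssim\hat\lambda^{-1/2}$. Also, $|\eta^\top C^w\eta|\lesssim\|R\eta\|^2$ and $\|C^w\eta\|\lesssim\|R\eta\|$. Taking second moments of the two random terms bounds the conditional expected absolute value of (11) by
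$$O\big(\|R\eta\|^2+1+\hat\lambda^{-1/2}\big).$$

Removing points cannot increase (1), so $\|R\eta\|^2\le F_{\hat\theta_J,\hat l_J}$. Moreover, $1+\hat\lambda^{-1/2}\le\mathrm{pen}_{\hat l_J}$. Divide by $|V|\ge n/4$, and apply (9) and (10) with $s=3$. Since $\tau_0^3\lesssim t/n\le\varepsilon_J$, part (c) follows. $\square$

## Appendix D: Proof of Theorem 2

Write $x=(\log n)/n$ and $e_*=(t/n^2)^{a/(2a+1)}+t/n$. Choosing $\lambda_l\asymp\max\{\lambda_j,(t/n^2)^{1/(2a+1)}\}$ gives $\varepsilon_j\lesssim\lambda_j^a+e_*$. Since $\sum_j\tau_j=O(1)$, Theorem 1(c) bounds $\mathbb E|\mathrm{Rem}|/\|\phi\|_*$ by a constant times
$$e_*+x^a+\sum_j\min\big\{(x/\lambda_j)^{3/2},\ x^{1/2}\lambda_j^{a-1/2}\big\}.$$
If $a<1/2$, the sum is $O(x^a)$. If $a=1/2$, it is $O(x^{1/2}\log n)$. If $a>1/2$, splitting at $\lambda_j=x^{1/(1+a)}$ gives two geometric series with total $O(x^{3a/(2+2a)})=o(n^{-1/2})$.

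We have $t\le q+4\log n$. The contribution of $\log n$ to $e_*$ is $o(n^{-1/2})$ when $a>1/2$, and $O(x^a)$ otherwise. The leading average in Theorem 1(c) has expected error $O(\|\phi\|_*n^{-1/2})$, because $V$ is independent of the data. This proves the first bound.

Under the conditions for normality, $\mathbb E|\mathrm{Rem}|=o(n^{-1/2})$. The central limit theorem applies to the leading average, and $|V|/n\to1/2$ in probability.

For TV, choose $j$ with $\tau_j^2\asymp x^{a/(1+a)}+t/n$. Then $\lambda_j^a\lesssim\tau_j^2$ and $\sqrt{t/\lambda_j}/n\lesssim\tau_j\sqrt{t/n}\lesssim\tau_j^2$. Thus $\varepsilon_j\lesssim\tau_j^2$, and Theorem 1(b) gives the result. $\square$

## Appendix E: Proof of Theorem 3

**Reduction.** Let $\mu$ be a finite measure with $\int\eta\,d\mu=0$. Together with $\eta$, it defines a pair $(P,Q)$ through $M=\mu/\mu(\Omega)$. Observe a Poisson process on $\Omega\times\{\pm1\}$ with intensity $\frac m2(1+s\eta(x))\mu(dx)$ at label $s$, where $m=8n$. If $\mu(\Omega)\ge1/2$, then with probability $1-o(1)$ it supplies $n$ independent points from each of $P$ and $Q$.

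Suppose two priors on $(\mu,\eta)$ give process laws within total variation $1/4$. Suppose also that, with probability $1-o(1)$ under each prior, $\mu(\Omega)\ge1/2$ and the target lies on that prior's side of a fixed interval of length $\Delta$. Thresholding an estimator at the midpoint gives a test between the priors. The minimax risk is therefore $\gtrsim\Delta$.

Fix a nonzero smooth $\omega$, compactly supported in $(0,1)^d$, with $|\omega|\le1$ and $\int\omega=0$. Put $\omega_2=\int\omega^2$. Divide $[0,1]^d$ into $k$ equal cubes, where $k$ is a $d$-th power, and let $\omega^{(j)}$ be $\omega$ rescaled to cube $j$. For $|u_j|\le1$, the function
$$\psi_u=\delta\sum_{j=1}^ku_j\omega^{(j)}$$
is an admissible link whenever $\delta\le c_*k^{-\beta/d}$, for a small constant $c_*$. If $|\eta|\le\delta$ and $\int\eta\,dM=0$, then
$$D_f=2f''(1)\int\eta^2\,dM+O(\delta^3).\tag{12}$$

Let $s_0=\lfloor q\rfloor$ and $\Omega=(\mathbb R/\mathbb Z)^{d\times s_0}$. Define
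$$g_\theta(x)=\Lambda(x\theta),\qquad\theta\in\{0,1\}^{s_0}\setminus\{0\},$$
where $\Lambda(z)=2\,\mathrm{dist}(z,\mathbb Z)$ acts coordinatewise. Then $2^{s_0-1}\le|\mathcal G|\le e^q$.

Distinct nonzero binary vectors are linearly independent over $\mathbb R$. Under Haar measure, the $g_\theta$ are therefore pairwise independent and uniform on $[0,1]^d$. Any example for the identity map on $[0,1]^d$ lifts to this model through $z\mapsto(z/2,0,\dots,0)$, with $\theta=e_1$.

It suffices to prove each term separately. Below, $c$ is a sufficiently small constant.

**Step 1: the term $n^{-1/2}$.** Take $\mu$ uniform on $[0,1]^d$ and $\eta=\delta\omega$. The derivative of $D_f$ in $\delta$ is $4f''(1)\omega_2\delta+O(\delta^2)$, which is positive near a small fixed $\delta_0>0$. Compare $\delta_0$ with $\delta_0+cn^{-1/2}$. The targets differ by order $n^{-1/2}$, and the $\chi^2$-divergence of the processes is $e^{O(c^2)}-1$.

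**Step 2: the terms involving $q$.** Take $\mu$ to be Haar measure. Compare $\eta=0$ with $\eta=\psi_u\circ g_\theta$, where $\theta$ is uniform and the $u_j$ are independent fair signs.

The Poisson likelihood ratios with respect to $\eta=0$ satisfy
$$\mathbb E_0[L_\eta L_{\eta'}]=\exp\Big(m\int\eta\eta'\,d\mu\Big).\tag{13}$$
The integral vanishes when $\theta\ne\theta'$. The $\chi^2$-divergence of the mixture from the null is therefore
$$\frac{\cosh^k(m\delta^2\omega_2/k)-1}{|\mathcal G|}\le2^{1-s_0}\Big[\exp\Big(\min\Big\{m\delta^2,\frac{m^2\delta^4}{2k}\Big\}\Big)-1\Big].$$
This is at most $1/4$ when the minimum is a sufficiently small multiple of $s_0$. Two choices achieve that:

- Take $k=1$ and $\delta^2=cq/n$. By (12), this gives $q/n$ for $D_f$. It gives $\sqrt{q/n}$ for TV.
- Take $k\asymp(n^2/q)^{d/(4\beta+d)}$ and $\delta=ck^{-\beta/d}$. This gives $(q/n^2)^{2\beta/(4\beta+d)}$ for $D_f$.

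**Step 3: the term $(n\log n)^{-2\beta/d}$.** Let $r=\lceil2\log n\rceil$. By the extremal property of the Chebyshev polynomial $\mathsf T_r$, the distance in $C[1,r^2]$ from the constant $1$ to $\mathrm{span}\{w,\dots,w^r\}$ is
$$\mathsf T_r\Big(\frac{r^2+1}{r^2-1}\Big)^{-1}\ge\Big(\frac{r-1}{r+1}\Big)^r\ge\frac19.$$
The Hahn–Banach and Riesz theorems give a signed measure $\sigma$ on $[1,r^2]$ with
$$\int d|\sigma|=1,\qquad\int d\sigma\ge\tfrac19,\qquad\int w^i\,d\sigma=0\quad(1\le i\le r).$$
Set $\nu(dw)=\sigma(dw)/w$. Its moments of orders $2,\dots,r+1$ vanish, and $|\nu|$ has mass at most $1$. Let $E_+,E_-$ be a Hahn decomposition of $[1,r^2]$ for $\nu$.

Choose $k\asymp n\log n$ with $\kappa:=m/k\le1/(2e^2r)$, and put $\delta=ck^{-\beta/d}$. Draw $w_1,\dots,w_k$ independently from $|\nu|$, completed to a probability measure by an atom at $0$. Let $\mu$ have density $w_j$ on cube $j$. Under prior $\pm$, let $u_j$ be an independent fair sign if $w_j\in E_\pm$, and zero otherwise. Take $\eta=\psi_u$.

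We have $\mathbb Ew_j=1$ and $\mathbb Ew_j^2\le r^2=o(k)$. By Chebyshev's inequality, in probability,
$$\mu(\Omega)=1+o(1),\qquad\int\eta^2\,dM=\delta^2\omega_2\big(|\sigma|(E_\pm)+o(1)\big).$$
Since $|\sigma|(E_+)-|\sigma|(E_-)\ge1/9$, (12) separates the targets by order $\delta^2$.

It remains to compare the observations, which are independent across cubes. Given $i$ points in a cube, let $G_i$ be their labelled law when $u_j$ is a fair sign, and $G_i^0$ their law when $u_j=0$. Neither law depends on $w_j$, and $G_i=G_i^0$ for $i\le1$. The difference between the two laws in one cube is thus
$$\sum_{i\ge2}(G_i-G_i^0)\int e^{-\kappa w}\frac{(\kappa w)^i}{i!}\,\nu(dw).$$
Expand the exponential. All powers of $w$ up to $r+1$ that occur integrate to zero. The total variation in one cube is therefore at most
$$\sum_{l>r}\frac{(2\kappa r^2)^l}{l!}\le\sum_{l>r}(2e\kappa r)^l\le e^{-r}.$$
Summing over cubes gives $ke^{-r}=o(1)$.

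**Step 4: the nonparametric term for TV.** We use the following result [16; 17, Lemma 1]. For every positive even $r$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $r$ and
$$\int|u|\,d\nu_1-\int|u|\,d\nu_0\gtrsim1/r.$$
Take $r=2\lceil2\log n\rceil$, $k\asymp(n/\log n)^{d/(2\beta+d)}$ and $\delta=ck^{-\beta/d}$. Let $\mu$ be uniform, draw the $u_j$ independently from $\nu_0$ or from $\nu_1$, and take $\eta=\psi_u$. Then
$${\rm TV}(P,Q)=\delta\,\|\omega\|_{L^1}\,\frac1k\sum_j|u_j|.$$
Since $k^{-1/2}=o(1/r)$, the targets are separated by order $\delta/r$.

For small $c$, we have $\kappa:=m\delta^2\omega_2/k\le r/e^2$. By (13), the squared $L^2$ distance between the two mixture likelihood ratios in one cube is
$$\sum_{i>r}\frac{\kappa^i}{i!}\Big(\int u^i\,d(\nu_1-\nu_0)\Big)^2\le4e^{-r}.$$
The total variation between the full observations is at most $ke^{-r/2}=o(1)$. This proves the last term. $\square$
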